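# Additive and Multiplicative Oracle Complexity of Stochastic Variational Inequalities with Separable Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

For a strongly monotone stochastic variational inequality with operator $\nabla F+H+\partial J$, the worst-case oracle complexity is the sum of an accelerated optimization term and a statistical term. We ask whether the two still add when the statistical term is that of the instance at hand. The answer depends on which part of the operator makes the instance easy.

If it is the feasible set or the regularizer $J$, the costs add. For noise dominated by a Gaussian with known covariance, we give an accelerated extragradient method whose statistical term is the local Gaussian complexity of the solution. This holds for every convex feasible set and regularizer, and it matches a local lower bound up to one logarithmic factor. We count oracle calls only: the method uses Gaussian averages of the proximal map, which require no such calls.

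If it is $F$ or $H$, the costs can multiply. We construct unconstrained problems of polynomial dimension, with isotropic Gaussian noise, on which $n$ samples suffice for sample average approximation and $O(K)$ calls suffice without noise. Every algorithm that receives independent noise at each call nevertheless needs $\Omega(Kn)$ calls.

## 1 Introduction

We study the variational inequality (VI) of finding $z^*\in\mathcal Z\subseteq\mathbb R^d$ such that

$$\langle\nabla F(z^*)+H(z^*),\,z-z^*\rangle+J(z)-J(z^*)\ge0\qquad\forall z\in\mathcal Z.\tag{1}$$

Here $F$ is $L$-smooth and $\mu$-strongly convex, and $H$ is monotone and $M$-Lipschitz. Both are seen through noisy evaluations. The convex set $\mathcal Z$ and the convex function $J$ are known. We write $\mathcal W=\nabla F+H+\partial(J+\iota_{\mathcal Z})$, where $\iota_{\mathcal Z}$ is the indicator of $\mathcal Z$. Constrained saddle-point problems with bilinear coupling are the standard example.

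Yuan et al. [2023] introduced the accelerated gradient-extragradient (AG-EG) method for this problem. With noise of total variance $\sigma^2$, it reaches distance $\varepsilon$ from $z^*$ in

$$O\Big(K\log\frac1\varepsilon+\frac{\sigma^2}{\mu^2\varepsilon^2}\Big)\quad\text{calls},\qquad K:=\sqrt{\frac L\mu}+\frac M\mu .\tag{2}$$

Thus optimization and estimation are paid for separately. However, the second term in (2) is the cost of the hardest estimation problem in the class. For isotropic noise it grows linearly with $d$. A particular instance can be far easier, because constraints block most directions of the noise or because the operator is steep in most directions.

Averaged stochastic approximation exploits such structure asymptotically, under regularity conditions [Polyak and Juditsky, 1992, Duchi and Ruan, 2021, Davis et al., 2024]. We ask for the finite-time statement. If $n$ samples determine the solution of a given instance, do about $K+n$ oracle calls find it? Appendix A discusses earlier work in more detail.

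### 1.1 Main Contributions

The upper bounds in (1) and (2) below assume noise dominated in convex order by $g\sim N(0,\Sigma)$, with $\Sigma$ known. This includes sub-Gaussian noise with a known matrix proxy. We count oracle calls, not arithmetic.

**(1) Known structure gives a sum.** We introduce *smoothed AG-EG*. For $\mu>0$ and every $\mathcal Z$ and $J$, it needs $O((K+n(\varepsilon))\log(1/\varepsilon))$ calls to reach gap $\varepsilon$. Here $n(\varepsilon)$ is the sample size given by the local Gaussian complexity at $z^*$ [§2.3]. A local lower bound shows that $\Omega(n(\varepsilon))$ calls are necessary. We need no constraint qualification, strict complementarity or differentiability of $\nabla F+H$.

**(2) Other error criteria also give a sum.** Without strong monotonicity, the statistical term on a bounded set is its Gaussian width, with no logarithmic loss [§2.4]. For $\mu>0$ and any prescribed norm, approaching a point of small residual costs $K$ plus the cost of Gaussian mean estimation in that norm, up to logarithms [§2.5].

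**(3) Hidden structure can give a product.** For all large $K$ and all $n$, there are unconstrained instances with isotropic Gaussian noise that sample average approximation solves with $n$ samples. Every randomized algorithm needs $\Omega(Kn)$ calls with independent noise to solve them [§3]. If one noise realization can be evaluated at two points, $O(K+n)$ calls suffice.

**Organization.** Section 2 presents the algorithm and its guarantees. Section 3 gives the product lower bound, and Section 4 treats specific instances. Section 5 concludes. Proofs are in Appendices B and C.

**Notation.** The norm $\|\cdot\|$ is Euclidean, and $a_+=\max(a,0)$. The vector $g\sim N(0,\Sigma)$ is independent of everything else, and $\mathbb E_g$ integrates over $g$ alone.

## 2 Smoothed Accelerated Gradient-Extragradient Algorithm

### 2.1 Setting and Assumptions

**Assumption 2.1 (Structure).** The set $\mathcal Z$ is nonempty, closed and convex. The function $J:\mathcal Z\to\mathbb R$ is convex and lower semicontinuous. On $\mathcal Z$, the function $F$ is $\mu$-strongly convex with $L$-Lipschitz gradient, where $L>0$ and $0\le\mu\le L$. The operator $H$ is monotone and $M$-Lipschitz on $\mathcal Z$.

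**Assumption 2.2 (Noise).** A call at $z\in\mathcal Z$ returns $\nabla\tilde F(z)=\nabla F(z)+\xi$ or $\tilde H(z)=H(z)+\xi$. There are a known $\Sigma\succeq0$ and a number $\sigma\ge0$ such that, for every convex $\chi$ with $1$-Lipschitz gradient,

$$\mathbb E[\chi(\xi)\mid\text{past}]\le\mathbb E\chi(g)+\sigma^2/2.\tag{3}$$

The assumption covers three cases.

- For $\Sigma=0$, it says exactly that the noise is unbiased with variance at most $\sigma^2$. This is the model of Yuan et al. [2023].
- Centered Gaussian noise with covariance $\Sigma'$ satisfies it whenever $\sigma^2$ is at least the trace of the positive part of $\Sigma'-\Sigma$.
- Conditionally sub-Gaussian noise with matrix proxy $\Sigma_0$ satisfies it with $\sigma=0$ and $\Sigma=C\Sigma_0$. Indeed, every centered $1$-sub-Gaussian vector is dominated in convex order by a universal multiple of a standard Gaussian [van Handel, 2025].

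We use the gap function

$$V(z\mid u)=F(z)-F(u)+\langle H(u),z-u\rangle+J(z)-J(u).$$

Write $V(z)=V(z\mid z^*)$. By (1), $V(z)\ge\frac\mu2\|z-z^*\|^2$.

**Definition 2.3 (Local Gaussian complexity).** For $\mu>0$, let

$$D(z)=\langle\nabla F(z^*)+H(z^*),z-z^*\rangle+J(z)-J(z^*)+\tfrac\mu2\|z-z^*\|^2,$$

$$D^*(\theta)=\sup_{z\in\mathcal Z}\{\langle\theta,z-z^*\rangle-D(z)\},\qquad\Gamma(s)=\mathbb E\,D^*(sg).$$

The local sample size is $n(\varepsilon)=\min\{n\in\mathbb N:\Gamma(n^{-1/2})\le\varepsilon\}$.

By (1), $0\le D^*(\theta)\le\|\theta\|^2/(2\mu)$. The function $\Gamma$ is convex and nondecreasing on $[0,\infty)$, with $\Gamma(0)=0$. It satisfies $\Gamma(s)\le s^2\operatorname{tr}\Sigma/(2\mu)$, with equality when $\mathcal Z=\mathbb R^d$ and $J=0$.

### 2.2 The Algorithm

The usual analysis bounds the effect of each noise vector by its squared norm, which discards the geometry of $\mathcal Z$ and $J$. We instead average the proximal map over a Gaussian perturbation. Oracle noise then acts like a slight increase in the size of that perturbation.

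Fix $z_0\in\mathcal Z$ and $\lambda\ge0$. Move the strong convexity into the known part by setting

$$f=F-\tfrac\mu2\|\cdot-z_0\|^2,\qquad\varphi=J+\tfrac\mu2\|\cdot-z_0\|^2 .$$

For $A\ge0$ with $\lambda+\mu A>0$, define

$$\mathsf P_A(u;s)=\mathbb E_g\Big[\arg\max_{z\in\mathcal Z}\big\{\langle u+sg,z\rangle-A\varphi(z)-\tfrac\lambda2\|z-z_0\|^2\big\}\Big].\tag{4}$$

This map requires no oracle calls. If $\mathcal Z$ and $J$ separate over coordinates, it consists of one-dimensional integrals. We treat it as exact.

---

**Algorithm 1** Smoothed AG-EG

**Require:** $z_0$, $\lambda$, $A_0\ge0$, weights $a_t>0$, and smoothing levels $r_t\ge0$ with $r_{t-1}^2\ge32a_t^2$.

Set $u_0=0$ and $z_0^{\rm ag}=z_0$. For $t=1,\dots,T$:

1. $A_t=A_{t-1}+a_t$ and $s_t=(r_{t-1}^2-32a_t^2)^{1/2}$
2. $y_t=\mathsf P_{A_{t-1}}(u_{t-1};\,s_t)$
3. $z_t^{\rm md}=(A_{t-1}z^{\rm ag}_{t-1}+a_ty_t)/A_t$ and $p_t=\nabla\tilde F(z_t^{\rm md})-\mu(z_t^{\rm md}-z_0)$
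4. $x_t=\mathsf P_{A_{t-1}+2a_t}\big(u_{t-1}-2a_t(p_t+\tilde H(y_t));\ 2r_t-s_t\big)$
5. $u_t=u_{t-1}-a_t(p_t+\tilde H(x_t))$
6. $z_t^{\rm ag}=(A_{t-1}z^{\rm ag}_{t-1}+a_tx_t)/A_t$

**Output:** $z_T^{\rm ag}$

---

Each iteration makes three oracle calls. The extrapolation in line 4 is twice as long as the update in line 5. This lets the analysis measure all three noise vectors from one base point.

### 2.3 Strongly Monotone Problems, Direct Approach

**Theorem 2.4 (Local convergence bound).** *Suppose Assumptions 2.1 and 2.2 hold with $\mu>0$. Let $\frac1{16K}\ge\alpha_1\ge\alpha_2\ge\dots>0$. Run Algorithm 1 with*

$$\lambda=0,\qquad A_t=\prod_{i\le t}(1-\alpha_i)^{-1},\qquad a_t=\alpha_tA_t,\qquad r_t^2=16\alpha_1+32\sum_{i\le t}a_i^2 .$$

*Let $E_0=V(z_0)+\|\mu(z^*-z_0)-\nabla F(z^*)-H(z^*)\|^2/\mu$. Then*

$$\mathbb EV(z_T^{\rm ag})\le\frac{2E_0+\Gamma(8\sqrt{\alpha_1})}{A_T}+\sum_{t=1}^T\frac{a_t}{A_T}\Big(\Gamma(32\sqrt{\alpha_t})+\frac{18\alpha_t\sigma^2}\mu\Big).\tag{5}$$

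Neither of the following schedules uses knowledge of $\Gamma$ or $\sigma$.

**Corollary 2.5 (Additive complexity).** *In the setting of Theorem 2.4, the following hold.*

*(a) For $\ell>0$ and $T\ge16K\ell$, the constant step $\alpha_t=\ell/T$ gives*

$$\mathbb EV(z_T^{\rm ag})\le2E_0e^{-\ell}+\Gamma\big(32\sqrt{\ell/T}\big)+\frac{18\ell\sigma^2}{\mu T}.$$

*In particular, for $\varepsilon\le E_0$, an expected gap of $3\varepsilon$ is reached within*

$$O\Big(\Big(K+n(\varepsilon)+\frac{\sigma^2}{\mu\varepsilon}\Big)\log\frac{2E_0}\varepsilon\Big)\quad\text{calls}.\tag{6}$$

*(b) Let $\bar\Gamma(s)=\sup_{c\ge1}c^{-2}\Gamma(cs)$. For even $T$, the steps $\alpha_t=2/(32K+(t-T/2)_+)$ give*

$$\mathbb EV(z_T^{\rm ag})\le2E_0e^{-T/(32K)}+2\bar\Gamma(64/\sqrt T)+\frac{144\sigma^2}{\mu T}.$$

With $\Sigma=0$, part (b) recovers the rate (2). The term $K\log(1/\varepsilon)$ is necessary in the worst case [Zhang et al., 2022]. The statistical term is necessary around every solution, in the following sense.

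**Proposition 2.6 (Local lower bound).** *Fix an instance with $\mu>0$. Keep $\mathcal Z$ and $J$, and consider the family*

$$F_\theta(z)=\tfrac\mu2\|z-z^*\|^2+\langle\nabla F(z^*)+H(z^*)-\theta,z\rangle,\qquad H_\theta=0,$$

*with independent $N(0,\Sigma)$ noise and gap functions $V_\theta$. If $\theta\sim N(0,\Sigma/T)$, then every algorithm with $T$ calls and output $\hat z\in\mathcal Z$ satisfies*

$$\mathbb EV_\theta(\hat z)\ge\tfrac14\Gamma(T^{-1/2}).$$

The member $\theta=0$ has the same $z^*$ and $\Gamma$ as the given instance. Since $\Gamma(s/4)\le\Gamma(s)/4$, an average gap of $\varepsilon$ over this family requires $T\ge n(\varepsilon)/16$.

### 2.4 Monotone Problems on Bounded Sets

**Theorem 2.7 (Gaussian width).** *Suppose Assumptions 2.1 and 2.2 hold and $\|z-z_0\|\le R$ on $\mathcal Z$. Let $w=\mathbb E\sup_{z\in\mathcal Z}\langle g,z\rangle$ and $b^2=\sum_{t\le T}t^2$. Run Algorithm 1 with $\mu$ set to $0$ and*

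$$A_0=0,\qquad a_t=t,\qquad r_t^2=32\sum_{t<i\le T}i^2,\qquad\lambda=8L+12MT+3\sigma b/R .$$

*Then*

$$\mathbb E\sup_{u\in\mathcal Z}V(z_T^{\rm ag}\mid u)\le\frac{16LR^2}{T^2}+\frac{24MR^2}T+\frac{9w+7\sigma R}{\sqrt T}.\tag{7}$$

*Conversely, take $J=0$, $H=0$ and independent $N(0,\Sigma)$ noise. Every algorithm with $T$ calls has expected gap at least $w/(4\sqrt T)$ for some linear $F$.*

### 2.5 Arbitrary Norms by Scheduled Restarting

Let $\|\cdot\|_\diamond$ be any norm, let $\|\cdot\|_{\diamond*}$ be its dual, and put $w_\diamond=\mathbb E\|g\|_{\diamond*}$. Estimating the mean of $N(\theta,\Sigma)$ to accuracy $\varepsilon$ in the dual norm takes order $w_\diamond^2/\varepsilon^2$ samples. We restart the method of Theorem 2.7 on shrinking sets and add a small $\|\cdot\|_\diamond$ penalty at each restart point.

**Theorem 2.8 (Residual in a prescribed norm).** *Suppose Assumptions 2.1 and 2.2 hold with $\mu>0$ and $\sigma=0$. Let $\varepsilon,\eta>0$, and suppose a bound $\rho_0\ge\varepsilon\|z_0-z^*\|_\diamond+\mu\|z_0-z^*\|^2$ is known. Put $S=\max\{1,\lceil\log_2(2\rho_0/(\mu\eta^2))\rceil\}$. The restarted method of §B.5 uses*

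$$O\big(KS^2+S^5w_\diamond^2/\varepsilon^2\big)$$

*calls. With probability at least $9/10$, its output is within Euclidean distance $\eta$ of a point $u$ such that $\|v\|_{\diamond*}\le\varepsilon$ for some $v\in\mathcal W(u)$.*

## 3 A Multiplicative Lower Bound

The function $\Gamma$ uses the full geometry of $\mathcal Z$ and $J$. From $F$ and $H$ it uses only $\mu$ and the value of $\nabla F+H$ at $z^*$. We now show that an additive bound cannot in general use their full geometry.

Let $z(\theta)$ solve $\theta\in\mathcal W(z)$, and define

$$\mathcal R(n)=\mathbb E\|z(g/\sqrt n)-z^*\|^2 .$$

This is the risk of sample average approximation with $n$ samples of additive $N(0,\Sigma)$ noise. For $\mathcal W(z)=\mathbf A(z-z^*)$, it equals the Cramér–Rao bound $\operatorname{tr}(\mathbf A^{-1}\Sigma\mathbf A^{-\top})/n$. For nonlinear $\mathcal W$, it already includes the effect of the nonlinearity at sample size $n$.

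**Theorem 3.1 (Product lower bound).** *There is a universal constant $c>0$ with the following property. Let $L\ge\mu>0$ and $M\ge0$ satisfy $K\ge200$. Let $n\ge1$ and $\varepsilon>0$. There are a dimension $d$ polynomial in $K$ and $n$, a covariance $\Sigma$ proportional to the identity, and a distribution over instances of Assumption 2.1 with $\mathcal Z=\mathbb R^d$ and $J=0$, such that:*

*(a) Every instance has $\|z^*\|=O(\varepsilon)$ and $\mathcal R(n)\le\varepsilon^2/100$.*

*(b) Every randomized algorithm making at most $cKn$ calls, each with independent $N(0,\Sigma)$ noise, has $\|\hat z-z^*\|\ge\varepsilon$ with probability at least $9/10$.*

*(c) If $\sqrt{L/\mu}\ge M/\mu$, every instance has $H=0$ and*

$$\mathbb E\sup_z\big\{\langle g/\sqrt n,z-z^*\rangle-F(z)+F(z^*)\big\}\le\mu\varepsilon^2/200 .$$

The algorithm may query anywhere in $\mathbb R^d$, and it need not satisfy a linear-span condition.

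**Remark 3.2 (Where the structure is placed).** In case (c), suppose $F-\frac\mu2\|\cdot\|^2$ is given to the algorithm as the regularizer $J$. The expectation in (c) is then $\Gamma(n^{-1/2})$, so Corollary 2.5 solves the problem with $n$ calls up to a logarithm. The same function, seen through the oracle, costs $\Omega(Kn)$ calls.

**Remark 3.3 (Shared and independent samples).** Suppose one additive noise realization can be evaluated at two points. Then differences $\mathcal W(z)-\mathcal W(0)$ are exact. Averaging $n$ evaluations at $0$ gives exact access to $\mathcal W-\theta$, with $\theta\sim N(0,\Sigma/n)$, since only one of the two oracles is needed on our instances. Deterministic AG-EG [Yuan et al., 2023, Corollary 2.8] contracts the distance to $z(\theta)$ by a constant factor in $O(K)$ calls. By (a), $O(K+n)$ calls therefore give accuracy $\varepsilon$ with probability at least $0.96$. The two oracle models differ by a factor $\Omega(\min(K,n))$ on these instances.

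## 4 Implications for Specific Instances

In this section $\mu>0$, $J=0$ and $\sigma=0$.

### 4.1 Saddle-Point Problems on Simplices

Consider $\min_x\max_y F_1(x)+x^\top\mathbf By-F_2(y)$ over two simplices with $d$ actions in total. Let $F_1$ and $F_2$ be $L$-smooth and $\mu$-strongly convex, and suppose $\Sigma_{ii}\le v^2$ for all $i$. Let $I$ be the support of $z^*$. Assume every unused action is worse by a margin $\gamma>0$, in the sense that

$$\langle\nabla F(z^*)+H(z^*),z-z^*\rangle\ge\gamma\sum_{i\notin I}z_i\qquad\forall z\in\mathcal Z.$$

**Corollary 4.1.** *For $\varepsilon\le E_0$, smoothed AG-EG reaches expected gap $3\varepsilon$ within*

$$O\Big(\Big(\sqrt{\frac L\mu}+\frac{\|\mathbf B\|}\mu+\frac{v^2|I|}{\mu\varepsilon}+\frac{v^2\log d}{\gamma^2}\Big)\log\frac{2E_0}\varepsilon\Big)\quad\text{calls}.$$

*Proof.* Maximizing over each coordinate separately gives

$$2\mu\Gamma(s)\le\sum_{i\in I}\mathbb E(sg_i)^2+\sum_{i\notin I}\mathbb E(sg_i-\gamma)_+^2\le s^2v^2\big(|I|+de^{-\gamma^2/(2s^2v^2)}\big).$$

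Now apply (6). ∎

For comparison, the total-variance bound has statistical term $v^2d/(\mu\varepsilon)$.

### 4.2 General Convex Constraints

**Corollary 4.2.** *Let $\Pi_C$ be the projection onto the tangent cone $C$ of $\mathcal Z$ at $z^*$. The schedule of Corollary 2.5(b) gives*

$$\mathbb E\|z_T^{\rm ag}-z^*\|^2\le\frac{4E_0}\mu e^{-T/(32K)}+O\Big(\frac{\mathbb E\|\Pi_Cg\|^2}{\mu^2T}\Big).$$

*If $\nabla F(z^*)+H(z^*)=0$, then $\bar\Gamma=\Gamma$. In that case the statistical term of Corollary 2.5(b) matches Proposition 2.6 up to a constant factor in $T$.*

*Proof.* Since $D(z)\ge\frac\mu2\|z-z^*\|^2$ and $\mathcal Z-z^*\subseteq C$, we have $\Gamma(s)\le s^2\,\mathbb E\|\Pi_Cg\|^2/(2\mu)$. The same bound follows for $\bar\Gamma$. In the second case,

$$\Gamma(s)/s^2=\mathbb E\sup_{h\in(\mathcal Z-z^*)/s}\{\langle g,h\rangle-\tfrac\mu2\|h\|^2\},$$

which is nonincreasing in $s$. ∎

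For $\Sigma=I$, the quantity $\mathbb E\|\Pi_Cg\|^2$ is the statistical dimension of $C$. It is $O(k\log(ed/k))$ at a $k$-sparse boundary point of an $\ell_1$ ball [Amelunxen et al., 2014]. The same bound holds in the cone of monotone sequences at a point with $k$ constant pieces [Bellec, 2018]. One schedule attains both rates without knowing $k$.

## 5 Conclusions

For Gaussian-dominated noise, the additive form of the AG-EG bound extends to the local geometry of any known convex constraint or regularizer. It does not extend to geometry that must be discovered through independently perturbed calls.

Several questions remain. Our method needs $\Sigma$, and we have not analyzed numerical approximation of (4). We do not know whether the logarithm multiplying $n(\varepsilon)$ in (6) is necessary. We also do not know the exact price of hidden structure. For unconstrained problems, Theorem 3.1 shows that the factor multiplying $n$ is at least of order $K$. The bound (2) shows that it is at most of order $((L+M)/\mu)^2$, because $\operatorname{tr}\Sigma/n\le(L+M)^2\mathcal R(n)$.

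## A Related Work

**Separable VIs.** Chen et al. [2017] and Yuan et al. [2023] obtain the accelerated optimization terms used here. Their statistical terms involve a norm of the noise, together with a radius or a strong convexity constant. The interpolation in lines 3 and 6 of Algorithm 1, and Lemma B.1, come from this line of work.

**Instance-dependent rates.** Zhu et al. [2016] introduced a local minimax complexity for stochastic convex optimization. Duchi and Ruan [2021] and Davis et al. [2024] prove asymptotic optimality for constrained problems under nondegeneracy conditions. Yang and Yuan [2026] study local minimax risk for linear objectives.

Finite-time rates for sparse solutions use specially chosen mirror maps [Agarwal et al., 2012, Ilandarideva et al., 2025]. Jiang and Pananjady [2026] obtain finite-time instance optimality for unconstrained smooth minimization by variance reduction. Theorem 3.1 concerns an oracle in which samples cannot be reused. Yoon and Loizou [2026] compare the two sampling models for extragradient itself.

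Quantities such as $\Gamma$ are standard in denoising [Chatterjee, 2014, Oymak and Hassibi, 2016]. To our knowledge, no earlier first-order method attains them for arbitrary $\mathcal Z$ and $J$ together with an accelerated optimization term.

**Algorithmic ingredients.** Gaussian smoothing of a conjugate potential comes from follow-the-perturbed-leader methods [Abernethy et al., 2014]. Suggala and Netrapalli [2020] use an optimistic version for games. The decreasing levels in Theorem 2.7 are a random playout [Rakhlin et al., 2012]. The dual update follows Nesterov [2007], and longer extrapolation steps appear in Hsieh et al. [2020].

Theorem 2.8 adapts recursive regularization [Allen-Zhu, 2018, Chen and Luo, 2024, Bassily et al., 2024]. See Ji et al. [2026] for recent residual bounds under variance assumptions.

**Lower bounds.** We use chain constructions [Nesterov, 2004] and random rotations [Woodworth and Srebro, 2016]. Arjevani et al. [2023] slow a nonconvex chain by designing noise that conceals its next coordinate. Our noise is isotropic and independent of the query. We bound the growth of overlaps with the hidden directions, in the spirit of Simchowitz et al. [2018].

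## B Proofs of Main Results

### B.1 Auxiliary Lemmas

On $\mathcal Z$, let $\psi_t=A_t\varphi+\frac\lambda2\|\cdot-z_0\|^2$. This function is $m_t$-strongly convex, with $m_t=\lambda+\mu A_t$. Define

$$\Psi_t(u)=\max_{z\in\mathcal Z}\{\langle u,z\rangle-\psi_t(z)\},\qquad\Phi_t(u)=\mathbb E_g\Psi_t(u+r_tg).$$

Both are convex with $(1/m_t)$-Lipschitz gradients.

Let $y_t(g)$ and $x_t(g)$ be the maximizers that are averaged in lines 2 and 4. Put

$$q_t=\nabla f(z_t^{\rm md})+H(x_t),\qquad\delta_t=r_t-s_t,\qquad\Lambda_t=\frac{La_t^2}{2A_t}\|x_t-y_t\|^2 .$$

The three noise vectors of iteration $t$ are, in order, $\xi_t,\zeta_t,\zeta_t'$. Thus $u_t=u_{t-1}-a_t(q_t+\xi_t+\zeta_t')$.

By (3), the noise is conditionally centered and square integrable. The maximizers in (4) are Lipschitz in $u+sg$, so all expectations below are finite.

**Lemma B.1.** *Let $\tilde f$ be convex and $L$-smooth on $\mathcal Z$. For every $z\in\mathcal Z$,*

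$$A_t\tilde f(z_t^{\rm ag})-A_{t-1}\tilde f(z_{t-1}^{\rm ag})-a_t\tilde f(z)\le a_t\langle\nabla\tilde f(z_t^{\rm md}),x_t-z\rangle+\Lambda_t .$$

**Lemma B.2.** *If $12Ma_t+4La_t^2/A_t\le m_{t-1}$, then*

$$\mathbb E\Big[\Phi_t(u_t)+a_t\langle q_t,x_t\rangle+\Lambda_t+\mathbb E_g\big[a_t\varphi(x_t(g))-\delta_t\langle g,x_t(g)\rangle\big]\Big]\le\mathbb E\Phi_{t-1}(u_{t-1})+\frac{8a_t^2\sigma^2}{m_{t-1}} .$$

The next lemma is used for Theorem 3.1.

**Lemma B.3.** *Let $U\in\mathbb R^{d\times k}$ be a uniformly random matrix with orthonormal columns. Suppose the answer to the $t$-th query $z_t$ is*

$$a_tz_t-Uc_t+\varsigma\gamma_t .$$

*Here $\varsigma>0$, the $\gamma_t\sim N(0,I/d)$ are fresh, and $(a_t,c_t)\in\mathbb R\times\mathbb R^k$ is a fixed measurable function of $(\|z_t\|,U^\top z_t)$ with $\|c_t\|\le C_0$. Let $z_{T+1}$ be the output and $\rho_t=\operatorname{dist}(z_t,\operatorname{range}U)$.*

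*Let $0<\eta\le\frac12$, and let $d$ exceed a fixed polynomial in $k$, $T$, $1/\eta$ and $C_0/\varsigma$. With probability at least $9/10$, for every $t\le T+1$ there is $\beta\in\mathbb R^{t-1}$ such that*

$$\varsigma\|\beta\|\le2\rho_t,\qquad\Big\|U^\top z_t-\sum_{i<t}\beta_ic_i\Big\|\le\eta\rho_t .$$

### B.2 Proof of Theorem 2.4

**Step 1. Parameters.** Since $\alpha_t\le1/(16K)$,

$$12\alpha_tM/\mu+4\alpha_t^2L/\mu+\alpha_t\le12\alpha_tK\le1 .$$

As $m_{t-1}=\mu(1-\alpha_t)A_t$, this gives the condition of Lemma B.2. Next,

$$\sum_{i\le t}a_i^2\ge\alpha_t\sum_{i\le t}A_i(A_i-A_{i-1})\ge\tfrac{\alpha_t}2(A_t^2-1),$$

so $r_t^2\ge16\alpha_tA_t^2$. Also $r_{t-1}^2\ge16\alpha_t(1-\alpha_t)^2A_t^2\ge32a_t^2$, so $s_t$ is well defined. Finally, $r_t^2-s_t^2=64a_t^2$, which gives

$$0\le\delta_t\le64a_t^2/r_t\le16a_t\sqrt{\alpha_t}.\tag{8}$$

**Step 2. Lyapunov inequality.** Let $p^*=-\nabla f(z^*)-H(z^*)$, and define

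$$D_f(z)=f(z)-f(z^*)-\langle\nabla f(z^*),z-z^*\rangle\ge0 .$$

Then $D(z)=\varphi(z)-\varphi(z^*)-\langle p^*,z-z^*\rangle$ and $V=D_f+D$. Put

$$\mathcal E_t=\Phi_t(u_t)-\langle u_t,z^*\rangle+A_t\varphi(z^*).$$

Taking $z=z^*$ in the definition of $\Psi_t$ shows that $\mathcal E_t\ge0$.

Monotonicity of $H$ gives

$$\langle q_t,x_t-z^*\rangle\ge\langle\nabla D_f(z_t^{\rm md})-p^*,x_t-z^*\rangle .$$

Combine this with Lemma B.2, and with Lemma B.1 for $\tilde f=D_f$ and $z=z^*$. Since the noise and $g$ are centered,

$$\mathbb E\Big[\mathcal E_t+A_tD_f(z_t^{\rm ag})+\mathbb E_g\big[a_tD(x_t(g))-\delta_t\langle g,x_t(g)-z^*\rangle\big]\Big]\le\mathbb E\big[\mathcal E_{t-1}+A_{t-1}D_f(z_{t-1}^{\rm ag})\big]+\frac{9a_t\alpha_t\sigma^2}\mu .$$

By the definition of $\Gamma$ and (8),

$$\delta_t\,\mathbb E_g\langle g,x_t(g)-z^*\rangle\le\tfrac{a_t}2\,\mathbb E_gD(x_t(g))+\tfrac{a_t}2\Gamma(32\sqrt{\alpha_t}).$$

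By convexity, $a_t\mathbb E_gD(x_t(g))\ge A_tD(z_t^{\rm ag})-A_{t-1}D(z_{t-1}^{\rm ag})$.

Let $\mathcal L_t=2\mathcal E_t+2A_tD_f(z_t^{\rm ag})+A_tD(z_t^{\rm ag})$. The last three inequalities give

$$\mathbb E\mathcal L_t\le\mathbb E\mathcal L_{t-1}+a_t\big(\Gamma(32\sqrt{\alpha_t})+18\alpha_t\sigma^2/\mu\big).\tag{9}$$

**Step 3. Endpoints.** We have $\mathcal L_T\ge A_TV(z_T^{\rm ag})$. By convexity of $D^*$,

$$2\mathcal E_0=2\,\mathbb ED^*(r_0g-p^*)\le\Gamma(2r_0)+D^*(-2p^*)\le\Gamma(8\sqrt{\alpha_1})+2\|p^*\|^2/\mu .$$

Hence $\mathcal L_0\le2E_0+\Gamma(8\sqrt{\alpha_1})$. Summing (9) proves (5). ∎

### B.3 Proofs of Corollary 2.5 and Proposition 2.6

*Corollary 2.5(a).* The weights $1/A_T,a_1/A_T,\dots,a_T/A_T$ sum to one, and $1/A_T\le e^{-\ell}$. This gives the first claim. For (6), take $\ell=\log(2E_0/\varepsilon)$ and

$$T\ge\ell\max\{16K,\ 1024\,n(\varepsilon),\ 18\sigma^2/(\mu\varepsilon)\}.$$

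*Corollary 2.5(b).* The first half of the run gives $1/A_T\le e^{-T/(32K)}$. Let

$$B_t=\Big(\alpha_1+\sum_{i\le t}a_i\alpha_i\Big)\Big/A_t,\qquad\text{so that}\quad B_t=(1-\alpha_t)B_{t-1}+\alpha_t^2 .$$

We claim $B_t\le2\alpha_t$. For $t\le T/2$ we have $B_t=\alpha_t$. For $t>T/2$, write $\alpha_t=2/j$, so that $\alpha_{t-1}=2/(j-1)$. By induction,

$$B_t\le\frac{j-2}j\cdot\frac4{j-1}+\frac4{j^2}\le\frac4j .$$

Now substitute $\Gamma(32\sqrt{\alpha_t})\le(\alpha_t/\alpha_T)\bar\Gamma(32\sqrt{\alpha_T})$ in (5). The result follows because $\alpha_T\le4/T$ and $\bar\Gamma$ is nondecreasing. ∎

*Proposition 2.6.* Each call reveals at most $\theta$ plus independent $N(0,\Sigma)$ noise, wherever it is made. Give the algorithm $T$ such observations. The posterior mean $\hat\theta$ then has law $N(0,\Sigma/(2T))$.

We have $V_\theta(z)=D(z)-\langle\theta,z-z^*\rangle+D^*(\theta)$. Conditioning on the observations gives

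$$\mathbb EV_\theta(\hat z)\ge\mathbb ED^*(\theta)-\mathbb ED^*(\hat\theta)=\Gamma(T^{-1/2})-\Gamma((2T)^{-1/2})\ge(1-2^{-1/2})\,\Gamma(T^{-1/2}).$$

The last step uses convexity of $\Gamma$ and $\Gamma(0)=0$. ∎

### B.4 Proof of Theorem 2.7

Here $f=F$, $\varphi=J$, $m_t=\lambda$ and $\delta_t=0$. The condition of Lemma B.2 holds because $a_t^2/A_t\le2$. Let

$$Q=\sum_t\big(a_t\langle q_t,x_t\rangle+\Lambda_t+a_tJ(x_t)\big),\qquad N=\sum_ta_t(\xi_t+\zeta_t').$$

Sum Lemma B.2 and apply Jensen's inequality to $J$. Since $r_T=0$ and $r_0=\sqrt{32}\,b$,

$$\mathbb E[\Psi_T(u_T)+Q]\le\Phi_0(0)+8\sigma^2b^2/\lambda\le\sqrt{32}\,bw+8\sigma^2b^2/\lambda .$$

For any $u\in\mathcal Z$, we have $\Psi_T(u_T)\ge\langle u_T,u\rangle-\psi_T(u)$. Lemma B.1, monotonicity of $H$ and convexity of $J$ then give

$$A_TV(z_T^{\rm ag}\mid u)\le\Psi_T(u_T)+Q+\langle N,u\rangle+\tfrac\lambda2\|u-z_0\|^2\le\Psi_T(u_T)+Q+\Psi_0(N)+\lambda R^2 .$$

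The right side does not depend on $u$. Apply (3) to the $2T$ summands of $N$ in reverse order to get

$$\mathbb E\Psi_0(N)\le\sqrt2\,bw+\sigma^2b^2/\lambda .$$

Therefore

$$A_T\,\mathbb E\sup_uV(z_T^{\rm ag}\mid u)\le(8L+12MT)R^2+5\sqrt2\,bw+6\sigma bR .$$

Since $A_T\ge T^2/2$ and $b/A_T\le2/\sqrt{3T}$, this proves (7).

For the converse, repeat the proof of Proposition 2.6 with $F_\theta=-\langle\theta,\cdot\rangle$ and $D=0$, using any reference point $z^*\in\mathcal Z$. In this case $\Gamma(s)=sw$. ∎

### B.5 Proof of Theorem 2.8

**Step 1. The method.** Put $\tau=\varepsilon/(2S+1)$, $\rho_k=2^{-k}\rho_0$ and $J_{-1}=J$. For $k=0,\dots,S-1$, define

$$J_k(z)=J_{k-1}(z)+\tau\|z-z_k\|_\diamond+\big(\tau\|z-z_k\|_\diamond-\rho_k\big)_+,$$

$$\mathcal Z_k=\{z\in\mathcal Z:\ \tau\|z-z_k\|_\diamond\le4\rho_k,\ \ \mu\|z-z_k\|^2\le9\rho_k\}.$$

Let $z_{k+1}$ be the output of $N$ iterations of the method in Theorem 2.7, applied to $(\mathcal Z_k,J_k)$ with center $z_k$. The final output is $z_S$.

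Let $V_k$ be the gap function with regularizer $J_k$. For $N\ge K$, (7) bounds the conditional expectation of $\sup_{u\in\mathcal Z_k}V_k(z_{k+1}\mid u)$ by

$$\rho_k\Big(\frac{216K}N+\frac{36w_\diamond}{\tau\sqrt N}\Big).$$

Choose $N=O(KS+S^4w_\diamond^2/\varepsilon^2)$ so that this is at most $\rho_k/(20S)$. The supremum is nonnegative. By Markov's inequality and a union bound, with probability at least $9/10$,

$$\sup_{u\in\mathcal Z_k}V_k(z_{k+1}\mid u)\le\rho_k/2\qquad\text{for all }k<S.\tag{10}$$

**Step 2. An invariant.** Let $v_k$ solve the VI on $\mathcal Z$ with regularizer $J_{k-1}+\tau\|\cdot-z_k\|_\diamond$. We show that (10) implies

$$\tau\|v_k-z_k\|_\diamond+\tfrac\mu2\|v_k-z_k\|^2\le\rho_k\qquad(0\le k\le S).\tag{11}$$

If $v$ solves the VI with regularizer $J_{k-1}$, adding the inequalities for $v$ and $v_k$ gives

$$\tau\|v_k-z_k\|_\diamond+\mu\|v_k-v\|^2\le\tau\|v-z_k\|_\diamond .\tag{12}$$

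For $k=0$ take $v=z^*$. Then (12) and the bound on $\rho_0$ give (11).

Suppose (11) holds at $k$. The last term of $J_k$ is nonnegative and vanishes at $v_k$. So $v_k$ also solves the VI with regularizer $J_k$, and

$$V_k(z_{k+1}\mid v_k)\ge(\tau\|z_{k+1}-z_k\|_\diamond-\rho_k)_+ .$$

Since $v_k\in\mathcal Z_k$, (10) gives $\tau\|z_{k+1}-z_k\|_\diamond\le\frac32\rho_k$. Applying (12) at $k+1$ with $v=v_k$ yields

$$\tau\|v_{k+1}-z_{k+1}\|_\diamond+\mu\|v_{k+1}-v_k\|^2\le\tfrac52\rho_k .$$

Hence $\tau\|v_{k+1}-z_k\|_\diamond\le4\rho_k$ and

$$\sqrt\mu\,\|v_{k+1}-z_k\|\le(\sqrt{5/2}+\sqrt2)\sqrt{\rho_k}\le3\sqrt{\rho_k}.$$

Thus $v_{k+1}\in\mathcal Z_k$. Its defining VI and strong convexity of $F$ give

$$\tau\|v_{k+1}-z_{k+1}\|_\diamond+\tfrac\mu2\|v_{k+1}-z_{k+1}\|^2\le V_k(z_{k+1}\mid v_{k+1})\le\rho_{k+1}.$$

**Step 3. Conclusion.** By (11), $\|z_S-v_S\|\le\eta$. The regularizer defining $v_S$ differs from $J$ by a finite convex function that is $(2S+1)\tau$-Lipschitz in $\|\cdot\|_\diamond$. By the subdifferential sum rule, $\mathcal W(v_S)$ contains a vector of dual norm at most $\varepsilon$. ∎

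### B.6 Proof of Theorem 3.1

We build two families in normalized units and rescale at the end.

**Step 1. Construction.** Let $k\ge16$ be even, and let $U$ be as in Lemma B.3. The algorithm may know everything except $U$. In both families put

$$\tau=10^{-4}\mu,\qquad\nu=\frac n{4\cdot10^6},\qquad\varsigma^2=\nu G^2,\qquad\Sigma=\frac{\varsigma^2}dI,\qquad\varepsilon^2=\frac k{200},$$

with $\mu$ and $G$ specified below.

*Gradient family.* Let $\mu=1/(10k^2)$ and $G=3/\sqrt k$. Define the difference map $\mathbf D:\mathbb R^k\to\mathbb R^{k+1}$ by $(\mathbf Dw)_j=w_j-w_{j-1}$, with $w_0=w_{k+1}=0$. Then $\mathbf Q=\mathbf D^\top\mathbf D$ has diagonal entries $2$ and adjacent entries $-1$.

Let $\mathsf h(v)=\max_{\|p\|\le G}\{\langle p,v\rangle-\frac12\|p\|^2\}$ be the Huber function. Set $H=0$ and

$$v(z,w)=(z-Uw,\ \mathbf Dw-e_1),\qquad F(z)=\tfrac\mu2\|z\|^2+\min_w\big\{\mathsf h(v(z,w))+\tau\|w\|_1\big\}.$$

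The minimum is convex in $z$. At every point it is touched from above by a $1$-smooth function, so it is itself $1$-smooth.

Let $w$ be the minimizer of least norm, and put $\vartheta=\min\{1,G/\|v(z,w)\|\}$ and $c=\vartheta w$. Then

$$\mathcal W(z)=(\mu+\vartheta)z-Uc .$$

Also $\|\mathbf Dc\|\le G+1$, so $\|c\|\le k(G+1)$.

*Operator family.* Let $\mu=1/k$ and $G=3\sqrt k$. Define $(\mathbf Qw)_j=w_j-w_{j-1}$ for $1\le j\le k$, with $w_0=0$. This matrix is monotone. Put $\vartheta=\min\{1,G/\|z\|\}$ and

$$c=(I+\mathbf Q+\tau\partial\|\cdot\|_1)^{-1}(\vartheta U^\top z+e_1),\qquad H(z)=z-Uc,\qquad F(z)=\tfrac\mu2\|z\|^2 .$$

The map $z\mapsto Uc$ is a composition of nonexpansive maps. Hence $H$ is monotone and $2$-Lipschitz. Also $\|c\|\le G+1$.

In each family, one oracle does not depend on $U$, and the other has the form required by Lemma B.3. In both families,

$$\vartheta\operatorname{dist}(z,\operatorname{range}U)\le G,\qquad\vartheta U^\top z+be_1\in c+\mathbf Qc+\tau\partial\|c\|_1\quad\text{for some }b\in[0,1].\tag{13}$$

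In the gradient family, this inclusion is the optimality condition for $w$, with $b=\vartheta$. The equation $\mathcal W(z^*)=0$ shows that $z^*=Ux^*$ for some $x^*\in\mathbb R^k$.

**Step 2. The solution has a large tail.** Let $P$ project onto the coordinates $j\ge k/2$. We show that

$$\|Px^*\|\ge\sqrt k/10,\qquad\|x^*\|\le\tfrac32\sqrt k.\tag{14}$$

Put $\mu'=\mu/(1+\mu)$, $\bar w=(\mathbf Q+\mu'I)^{-1}e_1$ and $\bar x=\bar w/(1+\mu)$.

*Gradient family.* Let $w^0_j=1-j/(k+1)$, so that $\mathbf Qw^0=e_1$. We have

$$\|w^0\|^2\le k/3,\qquad\|Pw^0\|^2\ge k/24,\qquad\|\mathbf Dw^0-e_1\|^2=1/(k+1).$$

The joint objective in $(z,w)$ is at most $1/k$ at $(Uw^0,w^0)$. So every joint minimizer satisfies

$$\|v(z,w)\|\le G/2.\tag{15}$$

The same holds if $\tau$ is replaced by $0$. In that case the optimality conditions are linear, and the minimizer is $(U\bar x,\bar w)$.

Since $\lambda_{\min}(\mathbf Q)\ge1/k^2$, we have $\|\bar w-w^0\|\le\|w^0\|/10$ and $\|\bar w\|\le\|w^0\|$. Hence $\|P\bar x\|\ge0.14\sqrt k$ and $\|\bar w\|_1\le k$.

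Restoring $\tau$ increases the objective everywhere and increases its minimum by at most $\tau k$. Strong convexity gives $\|x^*-\bar x\|^2\le2\tau k/\mu=2\cdot10^{-4}k$, which proves (14).

*Operator family.* Here $\bar w_j=(1+\mu')^{-j}$, so $\frac13\le\bar x_j\le1$. The point $U\bar x$ solves the problem with $\tau=0$. Restoring $\tau$ changes $c$ by at most $\tau\sqrt k$. Strong monotonicity gives $\|x^*-\bar x\|\le\tau\sqrt k/\mu$, which proves (14).

**Step 3. The statistical cost is at most $n$.** Let $\theta=g/\sqrt n$. Let $\theta'$ be its projection onto $\{p:U^\top p=0,\ \|p\|\le G/2\}$. Since $\mathbb E\|\theta\|\le\varsigma/\sqrt n\le G/2$, the Gaussian Poincaré inequality gives

$$\mathbb E\|\theta-\theta'\|^2\le\mathbb E\|U^\top\theta\|^2+\operatorname{Var}\|\theta\|\le\frac{(k+1)\varsigma^2}{nd}.$$

Take $d\ge(k+1)/\mu^2$.

*Gradient family.* Let $(z^*,w^*)$ be a joint minimizer, and put $v^*=v(z^*,w^*)$. By (15), the vector $p=v^*+(\theta',0)$ is feasible in the definition of $\mathsf h$. Its two summands are orthogonal, so

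$$\mathsf h(v(z,w))\ge\langle v^*,v(z,w)\rangle-\tfrac12\|v^*\|^2+\langle\theta',z-z^*\rangle-\tfrac12\|\theta'\|^2 .$$

The first two terms on the right are the linearization of $\mathsf h$ at $v^*$. The pair $(z^*,w^*)$ remains optimal, with the same value, when $\mathsf h$ is replaced by this linearization. Therefore

$$F(z)-F(z^*)\ge\langle\theta',z-z^*\rangle-\tfrac12\|\theta'\|^2+\tfrac\mu2\|z-z^*\|^2 .$$

It follows that

$$\mathbb E\sup_z\{\langle\theta,z-z^*\rangle-F(z)+F(z^*)\}\le\mathbb E\Big[\frac{\|\theta'\|^2}2+\frac{\|\theta-\theta'\|^2}{2\mu}\Big]\le\frac{\varsigma^2}n\le\frac{\mu\varepsilon^2}{200}.$$

This is (c). The supremum is at least $\frac\mu2\|z(\theta)-z^*\|^2$, so (a) follows as well.

*Operator family.* By (14), the point $z^*+\theta'/(1+\mu)$ has norm at most $G$. Its value of $c$ is therefore that of $z^*$, so $\mathcal W$ equals $\theta'$ there. Hence

$$\|z(\theta)-z^*\|\le\|\theta'\|+\|\theta-\theta'\|/\mu,$$

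and $\mathcal R(n)\le4\varsigma^2/n\le\varepsilon^2/100$.

**Step 4. Progress along the chain is slow.** Let $T\le k\nu/200$. Apply Lemma B.3 with $\eta=\tau/G$, and work on its event. The dimension required is polynomial in $k$ and $n$. Define

$$\|x\|_\omega^2=\sum_{j=1}^k(3/2)^{2j}x_j^2,\qquad Y_t=\sum_{i\le t}\|c_i\|_\omega^2 .$$

By (13), Lemma B.3 and Cauchy–Schwarz, we can write $\vartheta_tU^\top z_t=x'+x''$ with

$$\|x'\|_\omega\le2\sqrt{Y_{t-1}/\nu},\qquad\|x''\|_\infty\le\tau .$$

If $c_{t,j}\ne0$, multiply coordinate $j$ of (13) by its sign. The $\ell_1$ term absorbs $x''_j$, and we obtain

$$(1+\mathbf Q_{jj})|c_{t,j}|\le|x'_j|+\mathbf 1_{j=1}+\sum_{i\ne j}|\mathbf Q_{ji}|\,|c_{t,i}| .$$

This also holds when $c_{t,j}=0$.

The two coordinate shifts have $\omega$-norms at most $3/2$ and $2/3$. The diagonal therefore exceeds the off-diagonal contribution by $3-\frac32-\frac23$ in the gradient family and by $2-\frac32$ in the operator family. Both margins are at least $\frac12$, so $\|c_t\|_\omega\le2\|x'\|_\omega+3$. Consequently

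$$Y_t\le(1+32/\nu)Y_{t-1}+18,\qquad\text{and so}\qquad Y_T\le\nu e^{32T/\nu}.$$

Let $\rho=\operatorname{dist}(\hat z,\operatorname{range}U)$. Applying Lemma B.3 to the output gives

$$\|PU^\top\hat z\|\le\rho\Big(\frac2Ge^{16T/\nu}(2/3)^{k/2}+\eta\Big)\le\rho\Big(\tfrac23\sqrt k\,e^{-0.12k}+\tfrac12\Big)\le\rho .$$

Together with (14), this yields

$$\|\hat z-z^*\|^2\ge\rho^2+(\|Px^*\|-\rho)_+^2\ge\tfrac12\|Px^*\|^2\ge\varepsilon^2 .$$

**Step 5. Rescaling.** Return to the prescribed $L,\mu,M$.

- If $\sqrt{L/\mu}\ge M/\mu$, use the gradient family with the largest even $k$ such that $10k^2+1\le L/\mu$.
- Otherwise, use the operator family with the largest even $k$ such that $2k\le M/\mu$.

Since $K\ge200$, both choices give $k\ge\max\{16,K/8\}$. Rescale the variable and the operator, together with its noise, to obtain the prescribed $\mu$ and $\varepsilon$. Statements (a)–(c) are invariant under this rescaling, and $k\nu/200\ge cKn$ for a universal $c>0$. ∎

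## C Proofs of Auxiliary Lemmas

### C.1 Proof of Lemma B.1

Let $l$ be the linearization of $\tilde f$ at $z_t^{\rm md}$. Since $z_t^{\rm ag}-z_t^{\rm md}=(a_t/A_t)(x_t-y_t)$, smoothness gives

$$A_t\tilde f(z_t^{\rm ag})\le A_t\,l(z_t^{\rm ag})+\Lambda_t=A_{t-1}l(z_{t-1}^{\rm ag})+a_tl(z)+a_t\langle\nabla\tilde f(z_t^{\rm md}),x_t-z\rangle+\Lambda_t .$$

The claim follows from $l\le\tilde f$. ∎

### C.2 Proof of Lemma B.2

Drop the index $t$, and write $m=m_{t-1}$ and $\Psi=\Psi_{t-1}$. For fixed $g$, let $v=u_{t-1}+sg$ and

$$h(z)=\psi_{t-1}(z)-\langle v,z\rangle+\Psi(v).$$

For every $z\in\mathcal Z$ and every vector $N$,

$$h(z)\ge\tfrac m2\|z-y(g)\|^2,\qquad\langle N,z\rangle-\tfrac14h(z)\le\tfrac14\big[\Psi(v+4N)-\Psi(v)\big].\tag{16}$$

Let $x'(g)$ attain the maximum in $\Psi_t(u_t+r_tg)$. Then

$$\Psi_t(u_t+r_tg)-\Psi(v)=\langle\delta g-a(p+H(x)+\zeta'),x'(g)\rangle-a\varphi(x'(g))-h(x'(g)).$$

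By line 4 of Algorithm 1, the point $x(g)$ maximizes

$$z\mapsto\langle\delta g-a(p+H(y)+\zeta),z\rangle-a\varphi(z)-\tfrac12h(z).$$

Compare the values of this function at $x(g)$ and $x'(g)$, and use $p=\nabla f(z^{\rm md})+\xi$. This gives

$$\begin{aligned}\Psi_t(u_t+r_tg)-\Psi(v)\le{}&\langle\delta g-aq,x(g)\rangle-a\varphi(x(g))+a\langle H(x)-H(y),x(g)-x'(g)\rangle\\&-a\langle\xi+\zeta,x(g)\rangle-\tfrac12h(x(g))\\&+a\langle\zeta-\zeta',x'(g)\rangle-\tfrac12h(x'(g)).\end{aligned}$$

Split each $\frac12h$ into two equal parts, and apply one inequality of (16) to each part. Then integrate over $g$. Write $\chi(N)=\mathbb E_g\Psi(v+N)$, $X=\|x-y\|$ and $X'=\|\mathbb E_gx'(g)-y\|$. Jensen's inequality gives

$$\begin{aligned}&\Phi_t(u_t)+a\langle q,x\rangle+\mathbb E_g[a\varphi(x(g))-\delta\langle g,x(g)\rangle]\\&\quad\le\tfrac12\chi(0)+\tfrac14\chi(-4a(\xi+\zeta))+\tfrac14\chi(4a(\zeta-\zeta'))+aMX(X+X')-\tfrac m8(X^2+X'^2).\end{aligned}$$

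Since $X(X+X')\le\frac32X^2+\frac12X'^2$, the step condition bounds the last two terms by $-\Lambda_t$.

The function $\chi$ is determined before iteration $t$. It is convex with $(1/m)$-Lipschitz gradient. Apply (3) twice, starting with the later noise vector. Each of $\chi(-4a(\xi+\zeta))$ and $\chi(4a(\zeta-\zeta'))$ then has conditional expectation at most

$$\mathbb E_g\Psi\big(u_{t-1}+\sqrt{s^2+32a^2}\,g\big)+\frac{16a^2\sigma^2}m=\Phi_{t-1}(u_{t-1})+\frac{16a^2\sigma^2}m .$$

Finally, $\chi(0)\le\Phi_{t-1}(u_{t-1})$ by Jensen's inequality. Taking expectations completes the proof. ∎

### C.3 Proof of Lemma B.3

**Step 1. An enlarged history.** Fix the algorithm's random seed, and put $o_t=-Uc_t+\varsigma\gamma_t$. Define subspaces recursively by $\mathcal S_0=\{0\}$ and

$$\mathcal S_t=\operatorname{span}\{\mathsf e_i,o_i:i\le t\}.$$

Here $\mathsf e_t$ is a unit vector orthogonal to $\mathcal S_{t-1}$, chosen measurably so that $z_t\in\mathcal S_{t-1}+\mathbb R\mathsf e_t$.

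Let $\mathcal F_t$ be generated by $(\mathsf e_i,o_i,U^\top\mathsf e_i,U^\top o_i)_{i\le t}$. It determines the first $t$ answers, and hence $z_{t+1}$ and $\mathsf e_{t+1}$.

We claim that, given $\mathcal F_t$, the law of $U$ is invariant under orthogonal maps that fix $\mathcal S_t$ pointwise. This is true for $t=0$. Suppose it is true for $t-1$.

Conditioning on $U^\top\mathsf e_t$ preserves invariance under the maps that also fix $\mathsf e_t$, and it determines $c_t$. The conditional density of $o_t$ at $o$ is proportional to $\exp(-d\|o+Uc_t\|^2/(2\varsigma^2))$. This depends on $U$ only through $U^\top o$. By Bayes' rule, conditioning on $(o_t,U^\top o_t)$ preserves invariance under the maps that also fix $o_t$. This proves the claim.

It follows that $U^\top\mathsf e_t$ has the same conditional law as $U^\top\mathsf e$, for an independent uniform unit vector $\mathsf e\in\mathcal S_{t-1}^\perp$. Therefore

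$$\mathbb E\|U^\top\mathsf e_t\|^2\le k/(d-2T).\tag{17}$$

**Step 2. Near-orthogonality.** Let $\mathbf G$ be the Gram matrix of the columns of $U$, the vectors $\mathsf e_1,\dots,\mathsf e_{T+1}$, and the vectors $\gamma_1,\dots,\gamma_T$. The columns of $U$ are orthonormal, and so are the $\mathsf e_t$. We bound the remaining entries as follows.

- Inner products between $\mathsf e_t$ and the columns of $U$ are controlled by (17).
- The vector $\gamma_t$ is independent of $U$, of $\mathsf e_1,\dots,\mathsf e_t$, and of $\gamma_1,\dots,\gamma_{t-1}$. Its inner products with these vectors have second moment $1/d$. Also $\mathbb E(\|\gamma_t\|^2-1)^2=2/d$.
- For $i<t$, the identity $\langle\mathsf e_t,o_i\rangle=0$ gives $|\langle\mathsf e_t,\gamma_i\rangle|\le(C_0/\varsigma)\|U^\top\mathsf e_t\|$.

Hence

$$\mathbb E\|\mathbf G-I\|_{\rm F}^2\le\frac{2k(k+2T+1)^2(1+C_0^2/\varsigma^2)}{d-2T}.$$

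For $d$ as in the statement, Markov's inequality gives $\|\mathbf G-I\|\le\eta/2$ with probability at least $9/10$.

**Step 3. Decomposing a query.** By construction, $z_t=\sum_{i\le t}\alpha_i\mathsf e_i-\sum_{i<t}\beta_io_i$ for some coefficients $\alpha,\beta$. Equivalently,

$$z_t=U\sum_{i<t}\beta_ic_i+r,\qquad r=\sum_{i\le t}\alpha_i\mathsf e_i-\varsigma\sum_{i<t}\beta_i\gamma_i .$$

Let $B=(\|\alpha\|^2+\varsigma^2\|\beta\|^2)^{1/2}$. On the event of Step 2,

$$\rho_t=\operatorname{dist}(r,\operatorname{range}U)\ge B\sqrt{1-\eta/2}\ge B/2 .$$

Thus $\varsigma\|\beta\|\le B\le2\rho_t$, and $\|U^\top r\|\le\|\mathbf G-I\|\,B\le\eta\rho_t$. ∎
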